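# WHEN EXACTNESS OF A TAME DIFFERENTIABLE PENALTY FORCES LINEARITY

Claude

*Autonomous unpublished manuscript*

A differentiable penalty term $cp$ yields a Lagrange multiplier of a linear program once the parameter $c$ is large. This paper determines the tame (o-minimally definable) penalty functions for which the converse is true. The answer depends on an order $k$ attached to $p$, which is $1$ for powers and $\infty$ for $t^2+t^3$ or $e^t-1-t$. We consider convex programs with $m$ inequality constraints and nonempty compact solution sets. At almost every strictly feasible right-hand side, exactness for $\min\{k,m\}$ sufficiently large values of $c$ implies exactness for all large $c$, and makes the optimal value locally affine along a subspace of that dimension. This number is best possible. Among tame programs, exactness at all strictly feasible right-hand sides characterizes a piecewise linear optimal value if and only if $k\ge m$.

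## 1. Introduction

Bertsekas [1] showed that a differentiable penalty, although it can seldom produce an optimal solution in one minimization, may still produce a Lagrange multiplier. The quadratic penalty does so for every linear program with finite optimal value. He also noted that exactness of this kind requires the optimal value to be affine along a certain segment of right-hand sides. It is natural to ask whether his theorem on linear programs has a converse. If the method is exact whatever the right-hand side, must the optimal value be piecewise linear?

The answer turns out to depend on the penalty function. We apply one tame penalty function to all $m$ constraints, and assume strict feasibility and compact solution sets. At almost every right-hand side, each large value of the parameter at which the method is exact accounts for one more direction of linearity, up to the smaller of $m$ and the order $k$ of the penalty function. For $k\ge m$ this gives the converse: almost everywhere in a local form for arbitrary convex programs, and globally for tame ones. For $k<m$ we construct tame programs that are not piecewise linear and are exact at every right-hand side. Thus the quadratic penalty has a converse only when there is one constraint, whereas adding a cubic term gives a converse for every $m$.

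We use convex analysis as in [13], together with Pólya's theorem on Wronskians and Larman's theorem on the faces of a convex body. Both theorems are stated where they are needed.

## 2. Problem formulation

For $u\in\mathbf R^m$, the problem to be studied is

$$\text{minimize } f_0(x)\quad\text{subject to } x\in X,\quad f_i(x)\le u_i,\quad i=1,\dots,m. \tag{1}$$

Here $X\subset\mathbf R^n$ is nonempty, closed and convex, and $f_0,\dots,f_m:\mathbf R^n\to\mathbf R$ are convex. A *program* is the family (1) for all $u$. Write $f=(f_1,\dots,f_m)$, and let $U$ be the set of $u$ such that $f(x)<u$ componentwise for some $x\in X$. This set is open and convex, and $U+\mathbf R^m_+=U$. Every program is required to satisfy:

**A.1.** For each $u\in U$, the solution set of (1) is nonempty and compact.

Let $q(u)$ be the optimal value of (1). For $u\in U$, the set of Lagrange multipliers is $Y(u)=-\partial q(u)$, a nonempty subset of $\mathbf R^m_+$ [13, §29]. Put

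$$F(y)=\{v\in U:\ y\in Y(v)\}.$$

This is the set of points of $U$ that minimize $q+\langle y,\cdot\rangle$. Hence it is convex, $q$ is affine on it, and

$$\langle y-y',v-v'\rangle\le0\qquad\text{for } v\in F(y),\ v'\in F(y'). \tag{2}$$

We call $q$ *piecewise linear* if it agrees on $U$ with the maximum of finitely many affine functions.

A function or program is called *tame* if it is definable in an o-minimal structure over the real field. This covers everything built from polynomials, $\exp$, $\log$, and analytic functions restricted to compact boxes. We need the following facts [3].

- Objects defined by first-order formulas from tame data are tame.
- A countable tame set is finite.
- The germs at $0^+$ of the functions definable in one structure form a field closed under differentiation. A nonzero germ has no zeros near $0$, and for each $r$ every germ is $C^r$ near $0$.

The conditions on the penalty function $p:\mathbf R\to\mathbf R$ are as follows.

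**C.1.** $p$ is convex and differentiable, and vanishes on $(-\infty,0]$.

**C.2.** $p'$ is strictly increasing and unbounded on $[0,\infty)$.

**C.3.** $p$ is tame.

Let $\psi:[0,\infty)\to[0,\infty)$ be the inverse of $p'$, that is, the derivative of the conjugate of $p$. Scalar functions act on vectors componentwise.

For $u\in U$ and $c>0$, the penalty method finds a solution $\tilde x$ of

$$\min_{x\in X}\Big\{f_0(x)+c\sum_{i=1}^m p\big(f_i(x)-u_i\big)\Big\} \tag{3}$$

and returns

$$y_c(u)=c\,p'\big(f(\tilde x)-u\big). \tag{4}$$

A solution exists by [1, Lemma 1(a)], and Lemma 1 below shows that (4) does not depend on its choice. The method is *exact at $(u,c)$* if $y_c(u)\in Y(u)$. It is *eventually exact at $u$* if this holds for all sufficiently large $c$.

Let $\Theta=s\,d/ds$. The **order** $k\in\{1,2,\dots,\infty\}$ of $p$ is the dimension of the real vector space spanned by the germs at $0^+$ of

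$$\psi,\ \Theta\psi,\ \Theta^2\psi,\ \dots$$

Every power $t^r$ with $r>1$ has order one. (Formulas for $p$ refer to $t\ge0$.) If $\psi(s)=\sum b_js^j$ is analytic at $0$, then $P(\Theta)\psi=\sum P(j)b_js^j$ for every polynomial $P$, so $k$ is the number of nonzero $b_j$. Thus $\psi(s)=s+\dots+s^k$ gives order $k$. The functions $e^t-1-t$ and $\cosh t-1$ have infinite order. So does every polynomial penalty of degree at least three with $p''(0^+)>0$, since the inverse of a nonlinear polynomial is not a polynomial.

Throughout, $\ell=\min\{k,m\}$.

## 3. Conditions for exactness to imply linearity

The first lemma restates, in the form we need, the duality used in [1].

**Lemma 1.** *Let $u\in U$.*

(a) *For each $c>0$, the vector $y_c(u)$ is the only $y\ge0$ satisfying*

$$u+\psi(y/c)\in F(y). \tag{5}$$

(b) *If $q$ agrees near $u$ with the maximum of finitely many affine functions, the method is eventually exact at $u$.*

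**Proof.** (a) Let $\tilde x$ solve (3), let $y$ be given by (4), and put $v=u+\psi(y/c)$. Then $v\in U$ and $f(\tilde x)\le v$, with equality in each coordinate for which $y_i>0$. At $\tilde x$, the objective of (3) and the convex function $f_0+\langle y,f\rangle$ have the same directional derivatives. Hence $\tilde x$ minimizes the latter over $X$. If $x\in X$ and $f(x)\le v'$, then

$$f_0(x)+\langle y,v'\rangle\ge f_0(\tilde x)+\langle y,f(\tilde x)\rangle\ge q(v)+\langle y,v\rangle .$$

Therefore $v\in F(y)$.

If $y$ and $y'$ both satisfy (5), then (2) gives $\langle y-y',\psi(y/c)-\psi(y'/c)\rangle\le0$. Since $\psi$ is strictly increasing, $y=y'$.

(b) Take $\bar y\in Y(u)$, and write $y=y_c(u)$ and $M=\|y\|_\infty$. By (2) and (5),

$$M\psi(M/c)\le\langle y,\psi(y/c)\rangle\le\langle\bar y,\psi(y/c)\rangle\le\|\bar y\|_1\psi(M/c).$$

So $M\le\|\bar y\|_1$, and $v=u+\psi(y/c)$ tends to $u$ as $c\to\infty$. By hypothesis $Y(v)\subset Y(u)$ for $v$ near $u$, and $y\in Y(v)$. ∎

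According to (5), the method moves the right-hand side by $\psi(y/c)$. We next count how many independent directions this displacement takes as $c$ varies. For $y\ge0$, put

$$V(y)=\{z\in\mathbf R^m:\ z_i=0\text{ if }y_i=0,\quad z_i=z_j\text{ if }y_i=y_j\}.$$

This subspace contains $\psi(y/c)$. Its dimension is the number of distinct positive coordinates of $y$.

**Lemma 2.** *There is $s_0\in(0,\infty]$, depending only on $p$ and $m$, such that $\psi$ is $C^1$ with $\psi'>0$ on $(0,s_0)$ and the following hold.*

(a) *If $k<\infty$, there are a finite set $E\subset(0,\infty)$ and nonzero polynomials $Q_\beta$ such that*

$$\psi(s)=\sum_{\beta\in E}s^\beta Q_\beta(\log s)\quad(0<s<s_0),\qquad \sum_{\beta\in E}(1+\deg Q_\beta)=k. \tag{6}$$

(b) *If $y\ge0$ and $c_1,\dots,c_N$ are distinct and greater than $\|y\|_\infty/s_0$, then*

$$\dim\operatorname{span}\{\psi(y/c_1),\dots,\psi(y/c_N)\}=\min\{N,\ k,\ \dim V(y)\}.$$

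**Proof.** The germ $\psi'$ is nonzero because $\psi$ is strictly increasing, so $\psi'>0$ near $0$. We decrease $s_0$ finitely many times below.

(a) The least degree of a nonzero real polynomial $P$ with $P(\Theta)\psi=0$ near $0$ is $k$. Suppose that such a minimal $P$ factors as $P_1P_2$, with $P_1$ an irreducible quadratic. Then $h=P_2(\Theta)\psi$ is a nonzero tame germ with $P_1(\Theta)h=0$. It follows that $h(s)=As^a\cos(b\log s+\theta)$ with $A,b\ne0$. The zeros of this function accumulate at $0$, which is impossible.

Hence $P$ has only real roots. Solving $P(\Theta)\psi=0$ gives (6), the second equality coming from the minimality of $P$. The least exponent is positive because $\psi(0^+)=0$.

(b) Let $W$ denote the Wronskian formed with $\Theta$, which is differentiation with respect to $\log s$. We use two classical facts.

1. In a differential field, elements that are linearly independent over the constants have nonzero Wronskian [7].
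2. Let $h_1,\dots,h_r$ be $C^r$ on an open interval, and suppose that $W(h_1,\dots,h_j)$ has no zero there for $j=1,\dots,r$. Then $\det[h_i(s_j)]\ne0$ for any distinct points $s_1,\dots,s_r$ of the interval (Pólya [12]).

Put $\psi_j=\Theta^j\psi$. The germs $\psi_0,\dots,\psi_{\ell-1}$ are linearly independent. Otherwise one of them would lie in the span of its predecessors, that span would be invariant under $\Theta$, and $k$ would be less than $\ell$. By fact 1, we can choose $s_0$ so that on $(0,s_0)$ the function $\psi$ is $C^{2\ell}$ and $W(\psi_0,\dots,\psi_{j-1})$ has no zero, for $j=1,\dots,\ell$.

Let $r=\min\{N,k,\dim V(y)\}$, so that $r\le\ell$. The case $r=0$ is trivial. Let $a_1,\dots,a_r$ be distinct positive coordinates of $y$, and put $h_i(s)=\psi(a_is)$. For $j\le r$ and $0<s<s_0/\|y\|_\infty$, fact 2 gives

$$W(h_1,\dots,h_j)(s)=\det\big[\psi_{b-1}(a_is)\big]_{i,b=1}^{j}\ne0 .$$

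Applying fact 2 again, now to $h_1,\dots,h_r$, we obtain $\det[\psi(a_i/c_j)]_{i,j=1}^r\ne0$. Thus the span has dimension at least $r$.

Its dimension is clearly at most $N$ and at most $\dim V(y)$. If $k<\infty$, then (6) expresses each $\psi(y/c_j)$ as a combination of the $k$ vectors with entries $y_i^\beta(\log y_i)^b$, where $\beta\in E$ and $0\le b\le\deg Q_\beta$. (An entry is read as $0$ when $y_i=0$.) So the dimension is also at most $k$. ∎

The two-step use of Wronskians is the usual test for sign regularity of a kernel; see Karlin [8]. We fix $s_0$ from now on.

For $p(t)=e^t-1-t$ one may take $s_0=\infty$. Indeed, here $\psi(s)=\log(1+s)$. A nontrivial sum $\sum_{i=1}^r\lambda_i\log(1+a_is)$ vanishes at $0$, and its derivative is a nonzero rational function with numerator of degree less than $r$. By Rolle's theorem, the sum has fewer than $r$ positive zeros.

Call $u\in U$ **regular** if it has the following properties:

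- $Y(u)$ consists of a single vector $y$;
- $u$ is in the relative interior of $F(y)$;
- the subspace $S(u)$ parallel to the affine hull of $F(y)$ contains $V(y)^\perp$.

Regularity does not involve $p$. At a regular point, $S(u)$ is the largest subspace $S$ such that $q$ is affine on a neighborhood of $u$ in $u+S$. For regular $u$ we write $c_0(u)=\|y\|_\infty/s_0$.

**Lemma 3.** *For every program, almost every $u\in U$ is regular.*

**Proof.** The first property holds wherever $q$ is differentiable, hence almost everywhere.

For the second we use Larman's theorem [10] (see also [2]). It states that, for a convex body in $\mathbf R^{m+1}$, the union of the relative boundaries of its proper faces has $m$-dimensional Hausdorff measure zero. Let $Q\subset U$ be a closed cube, take $M>\max_Qq$, and apply the theorem to

$$\{(v,t):\ v\in Q,\ q(v)\le t\le M\}.$$

For $u\in\operatorname{int}Q$ and $y\in Y(u)$, the graph of $q$ over $F(y)\cap Q$ is an exposed face of this body. If $u\notin\operatorname{ri}F(y)$, then $(u,q(u))$ lies on the relative boundary of that face. Such points $u$ therefore form a null set. Countably many open cubes of this kind cover $U$.

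For the third property, note that only finitely many subspaces occur as $V(y)$. Fix one of them, $V\ne\mathbf R^m$. Let $G$ be the Borel set of $u\in U$ such that $\nabla q(u)$ exists and belongs to $V$, while $q$ is not constant on any neighborhood of $u$ in $u+V^\perp$.

Each $u\in G$ minimizes $q$ over $(u+V^\perp)\cap U$. It lies on the boundary, taken in $u+V^\perp$, of the convex set of these minimizers. So $G$ meets each translate of $V^\perp$ in a null subset of that translate, and $G$ is null by Fubini's theorem.

If $Y(u)=\{y\}$, $V(y)=V$ and $u\notin G$, then $q+\langle y,\cdot\rangle$ is constant near $u$ on $u+V^\perp$. Hence $V^\perp\subset S(u)$. ∎

These lemmas give the following result, in which the program need be neither smooth nor tame.

**Proposition 1.** *Assume A.1 and C.1–C.3. Let $u$ be regular, with multiplier $y$.*

(a) *If the method is exact at $(u,c)$ for $N$ distinct values $c>c_0(u)$, then*

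$$\dim S(u)\ge\min\{N,k,m\}.$$

(b) *The following are equivalent:*

  (i) *the method is eventually exact at $u$;*

  (ii) *it is exact at $(u,c)$ for $\ell$ distinct values $c>c_0(u)$;*

  (iii) *$\psi(y/c)\in S(u)$ for all $c>c_0(u)$.*

**Proof.** By Lemma 1(a), exactness at $(u,c)$ is equivalent to $u+\psi(y/c)\in F(y)$. In particular it implies $\psi(y/c)\in S(u)$. Put $d=\dim V(y)$.

(a) By Lemma 2(b), $S(u)$ contains a subspace of $V(y)$ of dimension $\min\{N,k,d\}$. It also contains $V(y)^\perp$. Therefore

$$\dim S(u)\ge m-d+\min\{N,k,d\}\ge\min\{N,k,m\}.$$

(b) Clearly (i) implies (ii).

Suppose that (ii) holds with the values $c_1,\dots,c_\ell$. By Lemma 2(b), the vectors $\psi(y/c_j)$ span a space of dimension $\min\{k,d\}$. This dimension does not increase when any other $\psi(y/c)$ with $c>c_0(u)$ is added. Since the $\psi(y/c_j)$ belong to $S(u)$, we obtain (iii).

Suppose that (iii) holds. Then $u+\psi(y/c)$ lies in the affine hull of $F(y)$ and tends to $u\in\operatorname{ri}F(y)$. It therefore belongs to $F(y)$ for large $c$, which gives (i). ∎

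For $e^t-1-t$ the statement is particularly simple. At almost every $u\in U$, either $q$ is affine near $u$, or at most $m-1$ values of $c$ in the whole of $(0,\infty)$ yield a Lagrange multiplier.

The case $N=1$ of part (a) corresponds to the segment of linearity found in [1]. For the quadratic penalty, part (b) follows from [1, Proposition 3].

The later theory of exact regularization, due to Mangasarian and Meyer [11], Ferris and Mangasarian [4], and Friedlander and Tseng [6], adds small multiples of one fixed function to the objective. In particular, [6] shows that such a regularization is exact precisely when an associated selection problem has a multiplier. The dual of (3) is regularized by $c\sum_ip^*(y_i/c)$, where $p^*$ is the conjugate of $p$. This has the fixed form when $p$ is a power. The scaling $p(ct)/c$ used in [9] also leads to a fixed regularizer. In those settings the displacement in (5) keeps its direction as $c$ varies. Proposition 1 draws on the change of that direction.

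The exceptional null set cannot be removed. Take $X=\mathbf R^m$ with $m\ge2$, $f_0(x)=\|x\|$ and $f_i(x)=-x_i$. For $u<0$ we have $q(u)=\|u\|$, the multiplier is $y=-u/\|u\|$, and $F(y)$ is the ray through $u$. If all $u_i$ are equal, every penalty function is eventually exact at $u$, although $q$ is affine in only one direction. At the other points $u<0$, the penalty $t^2/2$ is exact for all $c\ge1/\|u\|$. The penalty $t^2/2+t^3/3$ is exact for no $c$ at these points, because its ratio $\psi(s)/s$ is strictly decreasing.

We now show that the numbers in Proposition 1 are best possible. When $k<m$, the bound is attained even by a program that is eventually exact at every right-hand side.

**Proposition 2.** *Assume C.1–C.3.*

(a) *Let $1\le N\le\min\{k,m-1\}$, and let $c_1,\dots,c_N$ be distinct positive numbers. There are a program with $m$ constraints satisfying A.1 and a nonempty open set of regular points $u$ at which $\dim S(u)=N$ and, for every $j$, $c_j>c_0(u)$ and the method is exact at $(u,c_j)$.*

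(b) *Let $k<m$. There is a tame program with $m$ constraints, satisfying A.1 with $U=\mathbf R^m$, for which the method is eventually exact at every $u$, while $\dim S(u)=k$ on a nonempty open set of regular points.*

**Proof.** For a compact set $A$, write $\sigma_A(x)=\max_{y\in A}\langle y,x\rangle$. Given a compact convex set $K$ in the open positive orthant, take

$$X=\mathbf R^m,\qquad f_0=\sigma_K,\qquad f_i(x)=-x_i . \tag{7}$$

The function $\sigma_K$ is strictly increasing in each coordinate, so the only solution of (1) is $x=-u$. Thus A.1 holds, $U=\mathbf R^m$, and $q(u)=\sigma_K(-u)$. Moreover $Y(-x)$ is the set $K(x)$ of maximizers of $\langle\cdot,x\rangle$ over $K$. Condition (5) at $u=-x$ becomes

$$y\in K\big(x-\psi(y/c)\big). \tag{8}$$

Both parts use the same curved piece of $K$, which we construct first. In part (b), take $N=k$ and $c_j=j$.

Choose $y^0$ with distinct coordinates, all in $(0,s_0\min_jc_j)$. We work in a neighborhood of $y^0$ on which these properties persist. There the functions

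$$R_j(y)=\sum_{i=1}^m\int_0^{y_i}\psi(a/c_j)\,da,\qquad j=1,\dots,N,$$

are $C^2$. Their gradients $\psi(y/c_j)$ are linearly independent by Lemma 2(b). Their common level set through $y^0$ is therefore parametrized by a $C^2$ embedding $\gamma$ of a neighborhood of $0\in\mathbf R^{m-N}$, with $\gamma(0)=y^0$ and

$$D\gamma(\tau)^T\psi\big(\gamma(\tau)/c_j\big)=0,\qquad j=1,\dots,N. \tag{9}$$

Let $h$ be a scalar $C^1$ function, with $h>0$ and $h'>0$ at the coordinates of $y^0$, such that $D\gamma(\tau)^Th(\gamma(\tau))=0$ for all $\tau$. We specify $h$ separately in each part. Put $w=h(y^0)$. Differentiating the identity shows that the Hessian of $\langle\gamma(\cdot),w\rangle$ at $0$ equals

$$-D\gamma(0)^T\operatorname{diag}\big(h'(y^0)\big)\,D\gamma(0),$$

which is negative definite. Hence there is an open circular cone $\Omega$ about $w$ with the following property for all sufficiently small $\varepsilon>0$. For every $x\in\Omega$, the function $\langle\gamma(\cdot),x\rangle$ is strictly concave on the closed ball $B_\varepsilon$ of radius $\varepsilon$.

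Put $\Gamma=\gamma(B_\varepsilon)$. For $x\in\Omega$, let $\tau(x)$ be the unique maximizer of $\langle\gamma(\cdot),x\rangle$ on $B_\varepsilon$. It is continuous in $x$, and it is $0$ on the ray through $w$. By concavity it is characterized by a first-order condition that involves $x$ only through $D\gamma(\tau)^Tx$. Consequently,

$$x,x'\in\Omega,\quad D\gamma(\tau(x))^T(x'-x)=0\quad\Longrightarrow\quad\tau(x')=\tau(x). \tag{10}$$

If $\tau(x)$ is interior to $B_\varepsilon$, then

$$\{x'\in\Omega:\tau(x')=\tau(x)\}=\Omega\cap\ker D\gamma(\tau(x))^T,$$

and this kernel has dimension $N$. The coordinates of $\gamma(\tau(x))$ are distinct and positive, so $V(\gamma(\tau(x)))=\mathbf R^m$. We conclude:

(∗) If $x\in\Omega$, $\tau(x)\in\operatorname{int}B_\varepsilon$, and $\sigma_K=\sigma_\Gamma$ near $x$, then $u=-x$ is regular, its multiplier is $\gamma(\tau(x))$, and $\dim S(u)=N$.

(a) Take $h(a)=\psi(a/c_1)$ and $K=\operatorname{conv}\Gamma$. For large $\lambda$, every $x$ near $\lambda w$ satisfies the hypotheses of (∗), and also $x-\psi(y/c_j)\in\Omega$ for all $y\in\Gamma$ and all $j$. By (9) and (10), the multiplier $y=\gamma(\tau(x))$ satisfies (8) with $c=c_j$. The method is therefore exact at $(-x,c_j)$. The choice of $y^0$ ensures $c_j>c_0(-x)$.

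(b) By (6), the $R_j$ are analytic near $y^0$, so we may take $\gamma$ analytic. By Lemma 2(b), for $c\ge1$ the vector $\psi(\gamma(\tau)/c)$ lies in the span of the $k$ vectors in (9). Thus

$$D\gamma(\tau)^T\psi\big(\gamma(\tau)/c\big)=0\qquad\text{for all }c\ge1. \tag{11}$$

Let $\alpha=\min E>0$ and $h(a)=a^\alpha$. Formula (6) gives

$$\psi(a/c)/\psi(1/c)\to h(a)\qquad(c\to\infty), \tag{12}$$

uniformly on compact subsets of $(0,\infty)$. By (11) and (12), this $h$ satisfies the required identity. Let $w$ and $\Omega$ be as above.

We add finitely many points to $\Gamma$, so that $\Gamma$ is exposed only by directions in $\Omega$. For a unit vector $x\notin\Omega$, the vector $t=x-w/\|w\|$ satisfies $\langle t,w\rangle<0<\langle t,x\rangle$. By compactness there are a finite set $T$ and a number $\eta>0$ such that

$$\langle t,w\rangle<0\quad(t\in T),\qquad\sigma_T(x)\ge\eta\|x\|\quad(x\notin\Omega).$$

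Now make three choices, in this order.

1. Take a closed ball $J$ about $y^0$, inside the open positive orthant, such that $\langle t,h(y)\rangle<0$ for all $t\in T$ and $y\in J$.
2. Take $\delta>0$ such that $Z=y^0+\delta T$ is contained in $J$.
3. Take $\varepsilon$ so small that $\Gamma\subset J$, that $\Gamma$ lies within distance $\delta\eta$ of $y^0$, and that $\langle g-z,h(y)\rangle>0$ for all $g\in\Gamma$, $z\in Z$ and $y\in J$. This is possible because the last inequality holds for $g=y^0$.

By (12) and compactness, for all sufficiently large $c$,

$$\langle g-z,\psi(y/c)\rangle>0\qquad(g\in\Gamma,\ z\in Z,\ y\in J). \tag{13}$$

Put $K=\operatorname{conv}(\Gamma\cup Z)\subset J$. The program (7) is tame, since $\Gamma$ is the image of a closed ball under a map analytic near that ball.

Let $O=\{x:\sigma_\Gamma(x)>\sigma_Z(x)\}$. This set is open and contains $w$. It is contained in $\Omega$, since for $x\notin\Omega$

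$$\sigma_Z(x)\ge\langle y^0,x\rangle+\delta\eta\|x\|\ge\sigma_\Gamma(x).$$

By (∗), all $u$ near $-w$ are regular and have $\dim S(u)=k$. It remains to prove eventual exactness at an arbitrary $u=-x$.

Suppose first that $x\in O$. Then $K(x)=\{y\}$, where $y=\gamma(\tau(x))$. For large $c$, the point $x'=x-\psi(y/c)$ is also in $O$. By (10) and (11), $K(x')=\{y\}$. Hence $y$ satisfies (8), and $y_c(u)=y\in Y(u)$.

Suppose next that $x\notin O$. Write $y=y_c(u)$ and $x'=x-\psi(y/c)$. By (8), $y\in K(x')\subset J$, and so $x'\to x$ as $c\to\infty$. Choose $z\in Z$ with $\langle z,x\rangle=\sigma_Z(x)=\sigma_K(x)$. For large $c$ and every $g\in\Gamma$, (13) gives

$$\langle z-g,x'\rangle=\langle z-g,x\rangle+\langle g-z,\psi(y/c)\rangle>0 .$$

Therefore $K(x')$ is the convex hull of the points of $Z$ that maximize $\langle\cdot,x'\rangle$. Since $Z$ is finite and $x'\to x$, for large $c$ these points also maximize $\langle\cdot,x\rangle$ over $Z$, and hence over $K$. Thus $y\in K(x)=Y(u)$. ∎

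For $\ell\ge2$, part (a) with $N=\ell-1$ shows that $\ell$ cannot be lowered in Proposition 1(b). On an open set of right-hand sides, the method is then exact at $\ell-1$ prescribed values of $c$ and, by Proposition 1(a), at no other value above $c_0(u)$.

We can now answer the question of the introduction.

**Proposition 3.** *Let $p$ satisfy C.1–C.3 and have order $k$. The following are equivalent.*

(i) $k\ge m$.

(ii) *For every program with $m$ constraints satisfying A.1, and for almost every $u\in U$, the method is eventually exact at $u$ if and only if $q$ is affine in a neighborhood of $u$.*

(iii) *For every tame program with $m$ constraints satisfying A.1, the method is eventually exact at all $u\in U$ if and only if $q$ is piecewise linear.*

**Proof.** The "if" statements in (ii) and (iii) hold for every $k$, by Lemma 1(b).

Assume (i). If the method is eventually exact at a regular point $u$, Proposition 1(a) gives $S(u)=\mathbf R^m$. Together with Lemma 3, this proves (ii).

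Assume (ii), and let a tame program be eventually exact throughout $U$. The open set $U_0$ of points near which $q$ is affine is then dense in $U$. The set $\nabla q(U_0)$ is tame. It is also countable, because its distinct elements are attained on disjoint nonempty open sets. Hence it is finite. A supporting affine function of $q$ is determined by its slope, so $q$ agrees on $U_0$ with the maximum of finitely many such functions. By continuity it does so on $U$. This proves (iii).

Finally, suppose that $k<m$. The program of Proposition 2(b) is tame and eventually exact everywhere, and its optimal value is nowhere locally affine on some nonempty open set. A piecewise linear function is locally affine on a dense set, so (iii) fails. ∎

The implication from piecewise linearity to exactness is the known one. It is [1, Proposition 4] for the quadratic penalty, and its counterpart for regularization is in [11]. Friedlander, Kubal, Plan and Scott [5] estimate the threshold in that counterpart for linear programs with a random cost vector. A converse of a different kind appears in [6], where a weak sharp minimum is shown to be nearly necessary for exact regularization. We know of no earlier result that relates a converse to the form of the penalty function and the number of constraints.

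We close by showing that C.3 cannot be omitted. Let $\omega$ be a smooth function that satisfies $\omega(t+\log\sqrt2)=-\omega(t)$ and has infinitely many nonzero Fourier coefficients. Put

$$\psi(s)=s\big(1+\kappa\,\omega(\log s)\big).$$

For small $\kappa>0$, this defines a penalty function of infinite order satisfying C.1 and C.2, and

$$2\psi(s)+\sqrt2\,\psi(\sqrt2\,s)=4s .$$

In (7), take $m=6$ and let $K$ be the convex hull of the points

$$(a,a,\sqrt2\,a,\ b,b,\sqrt2\,b),\qquad(a,b)=(\cos\tau,\sin\tau),\quad\pi/6\le\tau\le\pi/3 .$$

Write $\xi_1=x_1+x_2+\sqrt2\,x_3$ and $\xi_2=x_4+x_5+\sqrt2\,x_6$. On the open set where the polar angle of $\xi=(\xi_1,\xi_2)$ lies in $(\pi/6,\pi/3)$, we have $q(-x)=\|\xi\|$. The multiplier $y$ is the point of the arc with that angle. Subtracting $\psi(y/c)$ from $x$ changes $\xi$ by $-(4/c)(a,b)$, which preserves the angle when $c$ is large. By (8), the method is eventually exact throughout this open set, although $q$ is nowhere locally affine on it.

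## References

[1] D.P. Bertsekas, "Necessary and sufficient conditions for a penalty method to be exact", *Mathematical Programming* 9 (1975) 87–99.

[2] L. Caravenna and S. Daneri, "The disintegration of the Lebesgue measure on the faces of a convex function", *Journal of Functional Analysis* 258 (2010) 3604–3661.

[3] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures", *Duke Mathematical Journal* 84 (1996) 497–540.

[4] M.C. Ferris and O.L. Mangasarian, "Finite perturbation of convex programs", *Applied Mathematics and Optimization* 23 (1991) 263–273.

[5] M.P. Friedlander, S. Kubal, Y. Plan and M.S. Scott, "Average-case thresholds for exact regularization of linear programs", arXiv:2510.13083 (2025).

[6] M.P. Friedlander and P. Tseng, "Exact regularization of convex programs", *SIAM Journal on Optimization* 18 (2007) 1326–1350.

[7] I. Kaplansky, *An introduction to differential algebra* (Hermann, Paris, 1957).

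[8] S. Karlin, *Total positivity*, Vol. I (Stanford University Press, Stanford, Calif., 1968).

[9] B.W. Kort and D.P. Bertsekas, "Combined primal-dual and penalty methods for convex programming", *SIAM Journal on Control and Optimization* 14 (1976) 268–294.

[10] D.G. Larman, "On a conjecture of Klee and Martin for convex bodies", *Proceedings of the London Mathematical Society* (3) 23 (1971) 668–682.

[11] O.L. Mangasarian and R.R. Meyer, "Nonlinear perturbation of linear programs", *SIAM Journal on Control and Optimization* 17 (1979) 745–752.

[12] G. Pólya, "On the mean-value theorem corresponding to a given linear homogeneous differential equation", *Transactions of the American Mathematical Society* 24 (1922) 312–324.

[13] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, N.J., 1970).
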